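# ON OPTIMAL PATTERN CLASSIFICATION AT ALL SAMPLE SIZES SIMULTANEOUSLY

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

Watanabe [19] distinguished two kinds of rate for "learning with a teacher". A rate of type I bounds the expected excess error at each sample size. A rate of type II bounds the excess error at all sample sizes at once, outside a single event of small probability. He obtained both for a recursive kernel method, and in his examples the type II rate is the slower one. We ask how much the best rule must lose in passing to type II.

Let $\mathcal H$ be a class of classifiers of VC dimension $d\ge1$. Let $L^*$ be the infimum of the error probability $L(h)$ over $\mathcal H$, and put $D=d+\log(1/\delta)$. At one fixed sample size $n$, the best distribution-free guarantee with confidence $1-\delta$ is

$$(1.1)\qquad L(\hat g_n)\le L^*+C\sqrt{L^*D/n}+CD/n .$$

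The lower bounds are classical [5, Chapter 14]. The upper bound was proved by Hanneke [9] for $L^*=0$, and in general by Mathiasen, Qian and Zhivotovskiy [17]. Minimization of the empirical error does not attain it [10]. A union bound over $n=2^k$ turns (1.1) into a statement of type II, with $D$ replaced by $D+\log\log n$ in both places. In parameter estimation such a loss is unavoidable [6], [14].

Let $\ell\le\infty$ be the Littlestone dimension of $\mathcal H$, and put

$$\Lambda_n=\log\bigl(1+\min\{\ell,\log_2 n\}\bigr).$$

For each $\delta$ we construct a rule such that, for every distribution, with probability at least $1-\delta$,

$$(1.2)\qquad L(\hat g_n)\le\max\Bigl\{L^*+C\sqrt{\frac{L^*D}{n}},\ \ C\,\frac{D+\Lambda_n}{n}\Bigr\}\quad\text{for all } n\ge1$$

(Theorem 4.1). Here $C$ is an absolute constant. Thus only a constant factor is lost once $nL^*\ge C(D+\Lambda_n)$. The term $\Lambda_n$ is necessary up to a constant factor, in the sense of the worst sample size up to any horizon (Theorem 4.2). Both results also hold for partial classes [2], such as kernel discriminant functions with a margin. For general partial classes, the best earlier bound that we know of in the presence of noise is $L^*+C\sqrt{D/n}$ at a fixed $n$, due to Zou [20].

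In Watanabe's definition one rule serves all $\delta$, and the constants may depend on the distribution. For Borel parametrized classes, of finite VC dimension or not, we show that some rate of this kind is attainable under every distribution if and only if the class has no infinite VCL tree. In that case a single rule has excess error $o(n^{-1/2})$ with probability one (Theorem 3.2). Hanneke and Moran [11] obtained this rate in expectation.

Our rules are randomized and may choose classifiers outside $\mathcal H$. They are not computationally efficient. The rule in (1.2) uses $\delta$, but not $L^*$.

The proofs have two main steps. First we learn lists which contain, for each $r$, a classifier whose errors lie within those of a best classifier up to a fraction $2^{-r}$ of the noise level. The bounds on the sizes of these lists do not depend on the noise level. Then we select a chain through the lists. Each wrong choice in a chain has one critical sample size, so a union bound over choices replaces the union bound over time.

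Several ingredients are borrowed: the one-inclusion predictor [12] and its use under noise [16], the martingale argument of [1], the doubling of weights [4], [8], the enumeration of possible correct subsamples (compare [13]), and chaining [7]. The use of the VCL game follows [3] and [11].

Section 2 contains definitions and lemmas. Section 3 gives the algorithm and the almost sure result. Section 4 proves (1.2) and the lower bound.

## § 2. The formulation of the problem and Preliminaries.

The pattern space $\mathcal X$ is a Polish space, and the categories are $\pm1$. The training sequence $Z_n=(X_n,Y_n)$ is independent with common law $P$. A *classifier* is a measurable map $\mathcal X\to\{\pm1\}$. A *partial classifier* may also take the value $*$, which always counts as an error. For a nonempty class $\mathcal H$ of partial classifiers we put

$$E_h=\{(x,y):h(x)\ne y\},\qquad L(h)=P(E_h),\qquad L^*=\inf_{h\in\mathcal H}L(h).$$

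A *rule* produces a classifier $\hat g_n$ from $Z_1,\dots,Z_n$ and independent random numbers. If $\mathcal H$ contains the Bayes classifier, then $L(\hat g_n)-L^*$ is the quantity studied in [19]. The letters $C,C_0,C_1,\dots$ denote absolute constants. Tied votes give $+1$.

DEFINITION 1. A rule is AO-II($\{\alpha_n\}$) under $P$ if for each $\delta>0$ there is a finite $M=M(\delta,P)$ with

$$\Pr[L(\hat g_n)-L^*\le M\alpha_n\ \text{ for all }n]>1-\delta .$$

DEFINITION 2. The VC dimension of $\mathcal H$ is the largest number of points on which $\mathcal H$ realizes all $\pm1$ labelings. The Littlestone dimension $\ell$ is the supremum of those $k$ for which there are points $x(y_1,\dots,y_{j-1})$, $1\le j\le k$, with the following property: for every $y\in\{\pm1\}^k$, some $h\in\mathcal H$ has $h(x(y_1,\dots,y_{j-1}))=y_j$ for all $j$. The empty class has dimension $-1$.

Except in Lemma 2.1 and Theorem 3.2, we assume that the VC dimension is at most $d$, where $1\le d<\infty$.

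For the proofs we attach to each observation an independent uniform variable $\omega\in[0,1]$, which the rule does not see. We keep the symbols $Z_n$ and $P$ on the enlarged space.

DEFINITION 3. A finite sample is *$B$-consistent* if some $h\in\mathcal H$ errs on at most $B$ of its terms. A measurable set $\mathcal N$ is a *noise set* if, with probability one, every finite collection of observations outside $\mathcal N$ is $0$-consistent.

"Measurable" means universally measurable. We assume that $B$-consistency and the on-line predictor of §4 are measurable. This holds for every *Borel class*, that is, a class $\{h(\vartheta,\cdot)\}$ with $\vartheta$ in a Polish space and $h$ jointly Borel, because both are then defined by analytic sets.

LEMMA 2.1. *There is a noise set with $P(\mathcal N)=L^*$.*

PROOF. Choose $h_j$ with $L(h_j)\to L^*$ such that $\chi_j=1-1_{E_{h_j}}$ converges weakly in $L^2(P)$ to some $\chi(x,y)\in[0,1]$. For each $k$, the products $\chi_j^{\otimes k}$ converge weakly to $\chi^{\otimes k}$. They vanish on the samples which are not $0$-consistent, so $\chi^{\otimes k}$ vanishes almost everywhere on these samples. Take $\mathcal N=\{\omega\ge\chi(x,y)\}$. ∎

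LEMMA 2.2. (i) *A binomial variable with mean $\mu\le s/8$, where $s\ge1$, is at least $s$ with probability at most $(8\mu/s)e^{-s}$.*

(ii) *Let $P_n$ be the empirical law. For any set $A$ and any $T,x>0$,*

$$\Pr\Bigl[\bigl|\sqrt{P_n(A)}-\sqrt{P(A)}\bigr|>\sqrt{x/T}\ \text{ for some }n\ge T\Bigr]\le2e^{-x}.$$

PROOF. Part (i) follows from Chernoff's bound $(e\mu/s)^s$ and $e^2<8$. For (ii), note that $P_n(A)$ is a reversed martingale. By Doob's inequality, Chernoff's bound $\exp\{-T\,\mathrm{kl}(u,P(A))\}$ applies to the event that $P_n(A)$ deviates as far as the level $u$ for some $n\ge T$. Here $\mathrm{kl}$ is the binary Kullback–Leibler divergence, and $\mathrm{kl}(u,p)\ge(\sqrt u-\sqrt p)^2$. ∎

We shall use the following theorem of [12]. If $W\subset\{\pm1\}^k$ has VC dimension at most $v$, then the edges of the cube joining members of $W$ can be oriented so that every out-degree is at most $v$.

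LEMMA 2.3. *For each integer $B\ge d$ there is a map $\Phi_B$ from unordered finite samples to classifiers with the following property. In any $B$-consistent sample $S$, at most $14B$ terms $z$ are misclassified by $\Phi_B(S-z)$.*

PROOF. Given a finite set of distinct patterns, let $W$ be the set of its $B$-consistent labelings. Such a labeling of $11B$ points is specified by $B$ exceptional points, their labels, and a $\pm1$ labeling of the other points realized by $\mathcal H$. By Sauer's lemma there are at most $(11e)^B2^B(10e)^B<2^{11B}$ possibilities. Hence $W$ has VC dimension less than $11B$. Fix an orientation as above, choosing the first one after listing the points in a Borel order of $\mathcal X$.

To define $\Phi_B(S)(x)$, give each distinct pattern of $S$ its majority label. If $x$ occurs in $S$, return that label. Otherwise consider the two extensions of this labeling to $x$. If both belong to $W$, use the head of the edge joining them. If just one does, use that one. If neither does, return $+1$.

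Let $S$ be $B$-consistent. Its majority labeling belongs to $W$. Errors at patterns occurring once correspond to distinct edges leaving this labeling, so there are at most $11B$ of them.

Now let a repeated pattern carry its two labels $a\ge a'$ times. If $a'=0$, it causes no error. If $a'\ge1$, its majority terms can be misclassified only when $a\le a'+1$, so it causes at most $3a'$ errors. Every $h$ errs at least $a'$ times at this pattern, so the numbers $a'$ sum to at most $B$. ∎

Let $m$ be even, and suppose that some of $Z_1,\dots,Z_m$ are *retained*. Let $S_i$ consist of the retained observations among the first $i$. The *$B$-vote* is the majority vote of the classifiers $\Phi_B(S_i)$, $m/2\le i<m$. The next proof adapts the argument of [1].

LEMMA 2.4. *Retain each $Z_i$ independently with probability $a(Z_i)$, where $a$ is a fixed function. Let $f$ be the $B$-vote, and put $C_0=216$. Then*

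$$\Pr\Bigl[S_m\text{ is }B\text{-consistent and }\int_{E_f}a\,dP>\frac{C_0B}{m}\Bigr]\le2e^{-B}.$$

PROOF. Sums run over $m/2\le i<m$. Let $I_i$ indicate that $Z_{i+1}$ is retained and misclassified by $\Phi_B(S_i)$. Let $p_i$ be its conditional probability given the past. The conditional mean of $e^{-I_i}$ is at most $e^{-p_i/2}$, so

$$(2.1)\qquad \mathbf E\exp\Bigl(\tfrac12\sum p_i-\sum I_i\Bigr)\le1 .$$

Put $I_i'=I_i$ if $S_{i+1}$ is $B$-consistent, and $I_i'=0$ otherwise. Condition on the unordered collection of the first $i+1$ observations and on all later observations, with their retention marks. This determines $I'_j$ for $j>i$. By exchangeability and Lemma 2.3, the conditional mean of $I_i'$ is at most $14B/(i+1)$. Taking these conditional expectations in increasing order of $i$ gives

$$(2.2)\qquad \mathbf E\exp\Bigl(\sum I_i'\Bigr)\le e^{14(e-1)B}\le e^{25B}.$$

Outside an event of probability $2e^{-B}$ we therefore have $\sum I_i'\le26B$ and $\sum p_i\le2\sum I_i+2B$. If $S_m$ is $B$-consistent, then $I_i=I_i'$, and so $\sum p_i\le54B$. The vote errs only where at least $m/4$ voters err. Thus $\int_{E_f}a\,dP\le(4/m)\sum p_i\le C_0B/m$. ∎

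## § 3. Convergences.

Fix an integer $b\ge\max\{d,16\}$ and a number $0<\lambda\le1$, and put $\rho_r=2^{-r}\lambda$. The essential point of the first lemma is that the bound on the size of the list is free of $\lambda$.

LEMMA 3.1. *For each $r\ge1$ there is a randomized procedure which uses a fixed number, at most $C_1br^32^r/\lambda$, of observations and returns at most $\exp(C_1br^4)$ classifiers. If $\mathcal N$ is a noise set with $P(\mathcal N)\le\lambda$, then with probability at least $1-e^{-b-r}$ some returned classifier $g$ satisfies*

$$(3.1)\qquad P(E_g\setminus\mathcal N)\le\rho_r .$$

PROOF. Let $q$ be the least positive integer with $16C_0(2q+1)2^{-q}\le2^{-r}$. Then $4\le q\le Cr$ and $2^q\le Cr2^r$. Put

$$B=b+q+r,\qquad s=16C_0(2q+1)B .$$

Let $m$ be the largest even integer not exceeding $B2^q/(8\lambda)$, so that $m\ge B2^q/(16\lambda)$. With $\varepsilon=C_0B/m$ we have $(2q+1)\varepsilon\le\rho_r$.

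*The procedure.* There are $2q+1$ rounds. Before round $i+1$ we hold a collection of sequences $(f_1,\dots,f_i)$ of classifiers, initially just the empty sequence. Take $m$ fresh observations $Z_l$ and independent uniform numbers $\zeta_l$.

For each stored sequence, call $l$ *suspect* if $Z_l$ belongs to $U_i=E_{f_1}\cup\dots\cup E_{f_i}$. Discard the sequence if there are more than $2^qs$ suspects. Otherwise, for every set of at most $s$ suspects, retain that set together with the non-suspects having $\zeta_l<2^{-q}$, and append the resulting $B$-vote to a copy of the sequence. After the last round, return the majority vote of each stored sequence.

The number of observations is $(2q+1)m$. Each round multiplies the number of sequences by at most $(e2^q)^s$. Since $B\le Cbr$, both size bounds follow.

*A successful sequence.* Given $f_1,\dots,f_i$, let $\nu_i(z)$ be the number of them which err at $z$, and put

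$$a_i(z)=\begin{cases}2^{-q}&\text{if }\nu_i(z)=0,\\ 2^{\nu_i(z)-q}&\text{if }1\le\nu_i(z)\le q\text{ and }z\notin\mathcal N,\\ 0&\text{otherwise.}\end{cases}$$

Let $f_{i+1}$ be the $B$-vote obtained by retaining $Z_l$ when $\zeta_l<a_i(Z_l)$. We show by induction that, except with probability $5e^{-B}$ in each round, this sequence is stored and

$$(3.2)\qquad \int_{E_{f_{i+1}}}a_i\,dP\le\varepsilon .$$

Assume this for the earlier rounds. We have $a_j=2^{-q}$ off $U_j$. Also $a_{j+1}\le2a_j$ on $E_{f_{j+1}}$, and $a_{j+1}=a_j$ elsewhere. Therefore

$$P(U_i)\le i2^q\varepsilon,\qquad \int_{U_i}a_i\,dP\le2i\varepsilon .$$

Condition on the earlier rounds. The numbers of suspects, of retained suspects, and of retained observations in $\mathcal N$ are binomial. Their means are at most $2^qs/8$, $s/8$ and $m2^{-q}\lambda\le B/8$, respectively. By Lemma 2.2(i), they are at most $2^qs$, $s$ and $B$, except with probability $3e^{-B}$. In that case the extended sequence is stored, and the retained sample is $B$-consistent. Lemma 2.4 completes the induction.

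The total probability of failure is at most $5(2q+1)e^{-B}\le e^{-b-r}$. Let $g$ be the majority vote of $f_1,\dots,f_{2q+1}$. If $g$ errs at $z\notin\mathcal N$, then for some $i$ we have $\nu_i(z)=q$ and $z\in E_{f_{i+1}}$. For that $i$ we have $a_i(z)=1$. Summing (3.2) over $i$ proves (3.1). ∎

LEARNING ALGORITHM. The inputs are $b$, $\lambda$, a classifier $g_0$ and two independent training sequences.

Apply Lemma 3.1 for $r=1,2,\dots$ to consecutive blocks of the first sequence. Let $\mathcal G_r$ consist of $g_0$ and the members of the first $r$ lists. These sets increase with $r$, and $\log|\mathcal G_r|\le Cbr^4$. Choose $C_2$ so that $x_r=C_2br^5$ always satisfies

$$(3.3)\qquad 2(r+1)|\mathcal G_r|^{r+2}e^{-x_r}\le e^{-b-r}.$$

Then choose $C_3$ so that $T_r=C_3b3^r/\lambda$ exceeds the number of observations used by the first $r$ lists, and so that $x_r\le\rho_rT_r$. Let $R=R(n)$ be the largest $r\ge1$ with $T_r\le n$, or $0$ if there is none.

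A *chain of length $k$* is a sequence $c=(g_0,g_1,\dots,g_k)$ with $g_r\in\mathcal G_r$. For a law $Q$ put

$$(3.4)\qquad \psi_r^Q(g,g')=\min\{Q(E_{g'}\setminus E_g),\,20\rho_r\}-\min\{Q(E_g\setminus E_{g'}),\,5\rho_r\},$$

$$(3.5)\qquad J^Q(c)=Q(E_{g_0})+\sum_{r=1}^k\psi_r^Q(g_{r-1},g_r).$$

Without the truncations, $J^Q(c)$ would equal $Q(E_{g_k})$.

Let $P_n$ be the empirical law of the first $n$ terms of the second sequence. Choose a chain $\hat c_n$ of length $R(n)$ minimizing $J^{P_n}$. Output its last member $\hat g_n$, and put $\hat V_n=J^{P_n}(\hat c_n)$. This uses at most $n$ observations from each sequence.

We write $J=J^P$, and let $V$ be the infimum of $J$ over all chains.

LEMMA 3.2. *If $L(g_0)\le\lambda$ and $\mathcal N$ is a noise set, then $V\le P(\mathcal N)$ with probability at least $1-e^{-b}$.*

PROOF. Put $L_0=P(\mathcal N)$. If $L(g_0)\le L_0$, use the chain $(g_0)$. Otherwise $L_0<\lambda$. By Lemma 3.1, with probability at least $1-e^{-b}$ there are $g_r\in\mathcal G_r$ satisfying (3.1) for all $r\ge1$. Inequality (3.1) also holds for $g_0$ with $r=0$.

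Let $k\le\infty$ be the first index with $L(g_k)\le L_0$. For $r<k$,

$$(3.6)\qquad P(\mathcal N\setminus E_{g_r})<P(E_{g_r}\setminus\mathcal N)\le\rho_r .$$

Hence $P(E_{g_{r-1}}\setminus E_{g_r})\le\rho_{r-1}+\rho_r=3\rho_r$ for $1\le r<k$, and the second truncation in (3.4) is inactive at these steps. It follows that

$$J(g_0,\dots,g_r)\le L(g_r)\le L_0+\rho_r\qquad(r<k).$$

This settles the case $k=\infty$.

If $k<\infty$, then (3.1) and (3.6) give $P(E_{g_k}\setminus E_{g_{k-1}})\le3\rho_k$. If the second truncation is inactive at step $k$, then $J(g_0,\dots,g_k)\le L(g_k)\le L_0$. If it is active, then

$$J(g_0,\dots,g_k)\le L_0+\rho_{k-1}+3\rho_k-5\rho_k=L_0 .\qquad∎$$

THEOREM 3.1. *Conditionally on any values of the lists, the following hold.*

(i) *With probability at least $1-e^{-b}$, we have $L(\hat g_n)\le V+C\sqrt{\lambda b/n}$ for all $n\ge1$.*

(ii) *With probability one,*

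$$L(\hat g_n)\le V+o(n^{-1/2}),\qquad \liminf\hat V_n\ge V,\qquad \hat V_n\le V+o(n^{-1/3}).$$

PROOF. For a chain $u$, let $V(u)$ be the infimum of $J$ over $u$ and its extensions. Repeating the last member of a chain does not change $J$. Cutting a chain down to length $R$ increases $J$ by at most $\sum_{j>R}5\rho_j=5\rho_R$. Thus, for $u$ of length at most $R$,

$$(3.7)\qquad \min\{J(c): c\text{ has length }R\text{ and begins with }u\}\le V(u)+5\rho_R .$$

If $u$ has length $r\ge1$, let $u^-$ be $u$ without its last member, and put $\Delta(u)=V(u)-V(u^-)\ge0$. Let $u_{n,r}$ be the initial segment of $\hat c_n$ of length $r$. Applying (3.7) to $\hat c_n$ and telescoping, we get

$$(3.8)\qquad J(\hat c_n)\le V+\sum_{r=1}^R\Delta(u_{n,r})+5\rho_R .$$

Let $\varepsilon_j(n)$ be the maximum of $|\psi_j^{P_n}-\psi_j^P|$ over pairs from $\mathcal G_j$. Compare $\hat c_n$ with a chain attaining the minimum in (3.7) for $u=u_{n,r}^-$. The two chains agree before step $r$, and $V(u_{n,r})\le J(\hat c_n)$. Since $\hat c_n$ minimizes $J^{P_n}$,

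$$(3.9)\qquad \Delta(u_{n,r})\le5\rho_R+2\sum_{j\ge r}\varepsilon_j(n).$$

*Critical sample sizes.* Put $\theta=9/10$ and $\tau_r(n)=C_4\theta^r\sqrt{\lambda b/n}$. Because $n<T_{R+1}$, we have $\rho_R\le\sqrt{3C_3}\,(\sqrt3/2)^R\sqrt{\lambda b/n}$. Also $\rho_jx_j=C_2\lambda bj^52^{-j}$. We may therefore choose $C_4$ so that, for all $n$ and $r\ge1$,

$$(3.10)\qquad 5\rho_{R(n)}\le\tfrac12\tau_{R(n)}(n),\qquad 28\sum_{j\ge r}\sqrt{\rho_jx_j/n}\le\tfrac12\tau_r(n).$$

If $u$ has length $r$ and $\Delta(u)>0$, let $n(u)$ be the least $n\ge1$ with $\tau_r(n)<\Delta(u)$. This number does not depend on the second training sequence.

Let $\Omega_j$ be the event that

$$(3.11)\qquad \Bigl|\sqrt{P_n(E_g\setminus E_{g'})}-\sqrt{P(E_g\setminus E_{g'})}\Bigr|\le\sqrt{x_j/T}\quad\text{for all }n\ge T$$

holds for all $g,g'\in\mathcal G_j$, both for $T=T_j$ and for every $T=n(u)$ with $u$ of length at most $j$. There are at most $(j+1)|\mathcal G_j|^{j+2}$ triples $(g,g',T)$. By Lemma 2.2(ii) and (3.3), $\Omega_j$ fails with probability at most $e^{-b-j}$.

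We claim that if $\Omega_j$ holds for all $j\ge r$, then for every $n$ with $R(n)\ge r$,

$$(3.12)\qquad \Delta(u_{n,r})\le\tau_r(n).$$

Suppose not, and write $u=u_{n,r}$. Then $n\ge n(u)$. For nonnegative numbers,

$$|\min\{p,M\}-\min\{p',M\}|\le2\sqrt M\,|\sqrt p-\sqrt{p'}| .$$

So (3.11) gives $\varepsilon_j(n)\le14\sqrt{\rho_jx_j/n(u)}$ for $j\ge r$. Now (3.9) and (3.10) yield $\Delta(u)\le\tau_r(n(u))$, contrary to the definition of $n(u)$. This proves (3.12).

*Removal of the truncation.* Write $\hat c_n=(g_0,\dots,g_R)$. For each $r\le R$ we have $P_n(E_{g_r}\setminus E_{g_{r-1}})\le10\rho_r$. Otherwise the terms of $J^{P_n}(\hat c_n)$ from step $r$ onward would have a positive sum, and replacing $g_r,\dots,g_R$ by $g_{r-1}$ would give a better chain. On $\Omega_r$, (3.11) with $T=T_r$ then gives

$$(3.13)\qquad P(E_{g_r}\setminus E_{g_{r-1}})\le(\sqrt{10}+1)^2\rho_r<20\rho_r .$$

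If (3.13) holds for all $r\le R$, then $\psi^P_r(g_{r-1},g_r)\ge L(g_r)-L(g_{r-1})$ at every step. Hence $L(\hat g_n)\le J(\hat c_n)$.

*Proof of* (i). All the $\Omega_j$ hold with probability at least $1-e^{-b}$. Then (3.8), (3.10), (3.12) and (3.13) give $L(\hat g_n)\le V+10C_4\sqrt{\lambda b/n}$ for all $n$. This includes the case $R(n)=0$.

*Proof of* (ii). With probability one, $\Omega_j$ holds for all $j\ge r_0$, for some finite $r_0$. Since $\varepsilon_j(n)\le25\rho_j$, the strong law also gives $\sum_j\varepsilon_j(n)\to0$ and $P_n(E_{g_0})\to L(g_0)$. In particular $\liminf\hat V_n\ge V$.

Fix $r_1\ge r_0$. There are finitely many chains of length less than $r_1$. By (3.9), for all large $n$ we have $\Delta(u_{n,r})=0$ for $r<r_1$. By the strong law, (3.13) also holds for these $r$ when $n$ is large. For $r\ge r_1$ we have (3.12) and (3.13) as before. Therefore

$$\limsup\sqrt n\,(L(\hat g_n)-V)\le10C_4\theta^{r_1}\sqrt{\lambda b},$$

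and we let $r_1\to\infty$.

Finally, (3.7) gives a nonrandom chain $c_n$ of length $R(n)=O(\log n)$ with $J(c_n)\le V+O(n^{-1/2})$. The value $J^{P_n}(c_n)$ involves $2R+1$ frequencies. By Hoeffding's inequality and the Borel–Cantelli lemma, all of them are eventually within $n^{-2/5}$ of their means. Hence $\hat V_n\le J^{P_n}(c_n)\le V+o(n^{-1/3})$. ∎

We now drop the assumption of finite VC dimension. Consider the following game. In round $t$ one player names $\xi_t\in\mathcal X^t$, and the other assigns labels $\eta_t\in\{\pm1\}^t$ to it. The class $\mathcal H$ has an *infinite VCL tree* if the first player can keep the labeled points $0$-consistent forever. For Borel classes of classifiers we use two results of [3, Section 5].

(A) If there is no infinite VCL tree, there are measurable replies $\eta_t(\xi_1,\dots,\xi_t)$ under which every play ceases to be $0$-consistent after finitely many rounds.

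(B) If there is such a tree, then for every rule and every positive sequence $\gamma_n\to0$ there is a $P$ with $L^*=0$ and $\limsup\mathbf EL(\hat g_n)/\gamma_n=\infty$.

THEOREM 3.2. *For a Borel class $\mathcal H$ of classifiers, the following are equivalent.*

(i) *$\mathcal H$ has no infinite VCL tree.*

(ii) *There is a rule such that, under every $P$, $L(\hat g_n)\le L^*+o(n^{-1/2})$ with probability one.*

(iii) *For some positive sequence $\alpha_n\to0$, there is a rule which is AO-II($\{\alpha_n\}$) under every $P$.*

PROOF. Clearly (ii) implies (iii) with $\alpha_n=n^{-1/2}$.

Assume (iii), and let $L^*=0$. Run the rule independently on $k=\lfloor\sqrt n\rfloor$ blocks of size $k$, and take the majority vote. For some $M=M(P)$, each voter has error at most $M\alpha_k$ with probability at least $9/10$. Except with probability $e^{-k/25}$, three quarters of the voters have this property, and then the vote has error at most $4M\alpha_k$. So (B), with $\gamma_n=\alpha_k+e^{-k/25}$, gives (i).

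Assume (i). For a position $p=(\xi_1,\dots,\xi_{t-1})$, let $\mathcal H_p$ consist of the partial classifiers, defined at finitely many points, which do not take the values $\eta_t(p,\xi)$ on any $t$-tuple $\xi$ of distinct points. Its VC dimension is less than $t$, and $B$-consistency with $\mathcal H_p$ is measurable by (A).

Split the data into four independent sequences. Enumerate all pairs $(p,b)$ in which $p$ is made of patterns of the first sequence and $b\ge\max\{t,16\}$. Allowing repetitions, arrange that the $i$-th pair uses only the first $i$ patterns. For the $i$-th pair, run the Learning Algorithm for $\mathcal H_p$ on the second and third sequences, with $\lambda=1$ and $g_0\equiv1$. Denote its quantities by $V_i$, $\hat V_{n,i}$ and $\hat g_{n,i}$.

We claim that with probability one $V_i\le L^*$ for some $i$. We may assume $L^*<1$. Take $\mathcal N$ from Lemma 2.1 and put $Q=P(\cdot\mid\mathcal N^c)$. The observations of the first sequence outside $\mathcal N$ are independent with law $Q$, and we use them to play the game. At a position $p$, read fresh $t$-tuples until one has patterns $\xi$ and labels $\eta_t(p,\xi)$, and then play $\xi$.

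Such a tuple is found with probability one whenever its $Q^t$-probability is positive. The play stays $0$-consistent, so by (A) it cannot continue forever. It therefore reaches a position $p$ at which this probability is zero. Then $\mathcal N$ is a noise set for $\mathcal H_p$. Since $b$ may be arbitrarily large, Lemma 3.2 proves the claim.

Let $\hat L_{n,i}$ be the error frequency of $\hat g_{n,i}$ on the first $n$ terms of the fourth sequence. At sample sizes $4n,\dots,4n+3$, output $\hat g_{n,i}$ for an index $i\le n$ minimizing

$$(3.14)\qquad \max\{\hat V_{n,i},\hat L_{n,i}\}+i\,n^{-1/3}.$$

By Hoeffding's inequality, with probability one we eventually have $|\hat L_{n,i}-L(\hat g_{n,i})|\le n^{-2/5}$ for all $i\le n$.

Let $i^*$ be the least index with $V_{i^*}\le L^*$. By Theorem 3.1(ii), the value of (3.14) at $i^*$ is at most $L^*+(i^*+o(1))n^{-1/3}$. An index $i<i^*$ is chosen only finitely often, because $\liminf\hat V_{n,i}>L^*$. If an index $i>i^*$ is chosen for large $n$, then

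$$L(\hat g_{n,i})\le L^*-(1-o(1))n^{-1/3}\le L^* .$$

If $i^*$ is chosen, Theorem 3.1(ii) applies. This proves (ii). ∎

## § 4. Rates of Convergences.

To obtain (1.2) we need a starting classifier $g_0$ and a number $\lambda$ with $L(g_0)\le\lambda\le CL^*$. We must also classify well while waiting for them. The term $\Lambda_n$ arises only during this wait.

When $\ell<\infty$ we use Littlestone's on-line predictor [15], with restarts. It keeps a class $\mathcal V$, initially $\mathcal H$. At $x$ it predicts a label $y$ maximizing the Littlestone dimension of $\mathcal V_{x,y}=\{h\in\mathcal V:h(x)=y\}$. It changes only after a mistake on an observation $(x,y)$. It then replaces $\mathcal V$ by $\mathcal V_{x,y}$, or by $\mathcal H$ if that class is empty.

The classes $\mathcal V_{x,1}$ and $\mathcal V_{x,-1}$ cannot both have the dimension of $\mathcal V$. So a restart occurs after at most $\ell+1$ mistakes. Every $h\in\mathcal H$ errs in each run ending with a restart. Hence the predictor makes fewer than $(\ell+1)(B+1)$ mistakes on a $B$-consistent sample.

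THEOREM 4.1. *Let $\mathcal H$ be a class of partial classifiers with VC dimension at most $d$ and Littlestone dimension $\ell\le\infty$. Let $0<\delta<1$ and $D=d+\log(1/\delta)$. There is a rule, depending only on $\mathcal H$, $d$ and $\delta$, such that under every $P$*

$$\Pr\Bigl[L(\hat g_n)\le\max\Bigl\{L^*+C\sqrt{\frac{L^*D}{n}},\ C\,\frac{D+\Lambda_n}{n}\Bigr\}\ \text{ for all }n\ge1\Bigr]\ge1-\delta .$$

PROOF. Put

$$b=16+d+\lceil\log(1/\delta)\rceil,\qquad B_k=3b+6\bigl\lceil\log(1+\min\{k,\ell\})\bigr\rceil .$$

*The rule.* Stage $k\ge1$ reads two fresh blocks $F_k$ and $F_k'$, each of size $2^k$. It ends at time $n_k=2^{k+2}-4$. If $\ell<\infty$, run the on-line predictor on $F_1,F_2,\dots$, and call stage $k$ *active* if a mistake occurs on $F_k$. If $\ell=\infty$, call every stage active.

Let $G_k$ be the $B_k$-vote on the whole of $F_k'$ if stage $k$ is active, and the current on-line predictor otherwise. Put $G_0\equiv1$ and $n_0=0$.

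Let $K\le\infty$ be the first $k$ for which $Z_1,\dots,Z_{n_k}$ is not $B_k$-consistent. Output $G_k$ when $n_k\le n<n_{k+1}$ and $k<K$. If $K<\infty$, continue to output $G_{K-1}$ while $n<2n_K$.

Divide the observations after time $n_K$ alternately into two sequences, and start the Learning Algorithm with

$$g_0=G_{K-1},\qquad\lambda=\min\{1,\,2C_0B_K2^{-K}\}.$$

For $n\ge2n_K$, use its output at the index $\lfloor(n-n_K)/2\rfloor$, which is at least $n/8$.

*The stages before $K$.* For the analysis, let the stages continue indefinitely. We show that, except with probability $3e^{-b}$,

$$(4.1)\qquad L(G_k)\le C_0B_k2^{-k}\quad\text{for all }k<K .$$

This is trivial for $k=0$. Suppose that $k<K$ and that $j$ of the first $k$ stages are active. Then

$$j+1\le\min\{k+1,\ (\ell+1)(B_k+1)\}.$$

Each of the numbers $b$, $2\log(1+\min\{k,\ell\})$ and $2\log(B_k+1)$ is at most $B_k/3$. Therefore

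$$(4.2)\qquad b+2\log(j+1)\le B_k .$$

Condition on all the blocks $F_k$. They determine the active stages and are independent of the blocks $F_k'$. If the $j$-th active stage $k$ satisfies (4.2), Lemma 2.4 shows that $k<K$ and $L(G_k)>C_0B_k2^{-k}$ occur together with probability at most $2e^{-b}(j+1)^{-2}$.

For the inactive stages, let $s_j$ be the on-line predictor at the end of the $j$-th active stage, and let $s_0$ be the initial one. Let $\sigma_j$ be the number of subsequent observations in the blocks $F_k$ which $s_j$ classifies correctly before its first mistake. When $L(s_j)>0$, this variable is conditionally geometric. So $\sigma_jL(s_j)>b+2\log(j+1)$ has probability at most $e^{-b}(j+1)^{-2}$.

If an inactive stage $k<K$ follows exactly $j$ active stages, then $G_k=s_j$ and $\sigma_j\ge2^k$. Outside the event just bounded, (4.2) gives $L(G_k)\le B_k2^{-k}$. Summing the exceptional probabilities over $j\ge1$ for active stages and over $j\ge0$ for inactive ones proves (4.1).

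*The size of $\lambda$.* Take $\mathcal N$ from Lemma 2.1 and put $w_k=2^{k+5}L^*/B_k$. If $K=k$, then more than $B_k$ of the first $2^{k+2}$ observations lie in $\mathcal N$. By Lemma 2.2(i), $\Pr[K=k]\le w_ke^{-b}$ whenever $w_k\le1$.

Since $B_{k+1}\le\frac32B_k$, we have $w_{k+1}\ge\frac43w_k$. The values $w_k\le1$ therefore sum to at most $4$. Thus, except with probability $4e^{-b}$, either $K=\infty$ or $w_K>1$. In the latter case (4.1) gives

$$(4.3)\qquad L(g_0)\le\lambda\le64C_0L^* .$$

*Conclusion.* Whenever the output is $G_k$, we have $2^k\le n<2^{k+4}$. So (4.1) bounds its error by $C(D+\Lambda_n)/n$.

On $\{K<\infty\}$, condition on the observations up to the stopping time $n_K$, and suppose that (4.3) holds. By Lemma 3.2 and Theorem 3.1(i), except with probability $2e^{-b}$,

$$L(\hat g_n)\le L^*+C\sqrt{\lambda b/n}\quad\text{for all }n\ge2n_K .$$

By (4.3) and $b\le18D$, this is of the required form. The total exceptional probability is at most $9e^{-b}\le\delta$. ∎

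The terms containing $D$ are needed even at a single sample size (see [5, Chapter 14] and [17]). It remains to show that $\Lambda_n$ is needed. We use a random branch of a Littlestone tree, as in the lower bounds of [3].

THEOREM 4.2. *Let $0\le L_0\le1/4$, and let $T$ be such that $m=\min\{\ell-1,\lfloor\sqrt{\log T}\rfloor\}\ge55$. For every rule, even one depending on $L_0$ and $T$, there is a $P$ with $L^*=L_0$ such that*

$$(4.4)\qquad \Pr\Bigl[L(\hat g_n)\ge L^*+\frac{\Lambda_T}{48\,n}\ \text{ for some }n\le T\Bigr]>\frac13 .$$

When $m<55$, the quantity $\Lambda_T$ is bounded by an absolute constant.

PROOF. Take a tree as in Definition 2 with $m+1$ levels. Choose independent fair signs $y_0,\dots,y_m$, and let $x_k=x(y_0,\dots,y_{k-1})$ be the points along this branch. They are distinct, since both labels at each point can be realized together with all the earlier labels.

Generate an observation by drawing a depth $\kappa\in\{0,\dots,m\}$ with $\Pr[\kappa\ge k]=m^{-2k}$ and presenting $(x_\kappa,y_\kappa)$. At depth $0$, reverse the label at random so that $(x_0,-y_0)$ has mass $L_0$. Then $L^*=L_0$. A classifier which errs on $(x_k,y_k)$, where $k\ge1$, has error at least $L_0+\frac12m^{-2k}$.

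Put $a=\lfloor\frac14\log m\rfloor\ge\frac18\log m$. Let $t_0=0$ and $t_k=am^{2k}$ for $1\le k\le m$. Then $t_m\le e^{m^2}\le T$.

The events that no depth $\ge k$ occurs at the times in $(t_{k-1},t_k]$ are independent. Each has probability at least $e^{-2a}\ge m^{-1/2}$. So at least one of them occurs with probability at least $1-e^{-\sqrt m}$. On the other hand, the probability that for some $k\ge1$ a depth $\ge k$ occurs by time $t_{k-1}$ is at most $a/m$. Hence, with probability at least $9/10$, there is a $k\ge1$ such that all the first $t_k$ depths are less than $k$.

Condition on the depths, the reversals and the random numbers of the rule, and take the least such $k$. Then $\hat g_{t_k}$ and $x_k$ are functions of $y_0,\dots,y_{k-1}$. So $\hat g_{t_k}(x_k)\ne y_k$ with conditional probability $1/2$. In that case

$$t_k\bigl(L(\hat g_{t_k})-L^*\bigr)\ge\frac a2\ge\frac{\log m}{16}\ge\frac{\Lambda_T}{48}.$$

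The probability in (4.4), averaged over the branch, is thus at least $9/20$. Some branch attains this value or more. ∎

EXAMPLES. (1) For linear discriminant functions on $R^N$ we have $d=N+1$ and $\ell=\infty$. Theorem 4.1 gives an excess error of at most

$$C\sqrt{L^*\bigl(N+\log(1/\delta)\bigr)/n}$$

simultaneously at all sample sizes with $nL^*\ge C\bigl(N+\log(1/\delta)+\log\log 3n\bigr)$. By Theorem 4.2, the iterated logarithm cannot be removed from a distribution-free bound that also covers the earlier sample sizes.

(2) Let $\phi$ be a Borel map of $\mathcal X$ into the unit ball of a separable Hilbert space, as in the method of potential functions, and let $0<\gamma<1$. For $\|w\|\le1$, let $h_w(x)$ be the sign of $\langle w,\phi(x)\rangle$ if its modulus exceeds $\gamma$, and $*$ otherwise. Then

$$L^*=\inf_{\|w\|\le1}P\bigl[Y\langle w,\phi(X)\rangle\le\gamma\bigr].$$

The perceptron makes at most $\gamma^{-2}$ mistakes on a $0$-consistent sequence [18], so both dimensions are at most $\gamma^{-2}$. Thus (1.1), with $D=\gamma^{-2}+\log(1/\delta)$, is attained at all sample sizes simultaneously, with no additional term.
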